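# A short proof of topology-based boundary control for congested urban networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits a theorem of Tumash, Canudas-de-Wit and Delle Monache on boundary control of the two-dimensional LWR traffic model with a space-dependent Greenshields flux. Their control fixes the supply at the exit of each path slightly below the smallest capacity of that path. We give a two-step proof that it drives congested traffic to the desired equilibrium, without linearising the equation. We assume that the network parameters are bounded, bounded away from zero and Lipschitz along the paths, that the initial density is at least the desired density, and that the entry demand is at least the desired flow. Every entropy solution then reaches the equilibrium in an explicit finite time, which implies the $L_2$ convergence stated by these authors. A closed-form example shows that this time cannot be reduced in general.

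## I. INTRODUCTION

The kinematic wave model of Lighthill and Whitham [2] and Richards [3] (LWR model) describes traffic on a road by a scalar conservation law. Its two-dimensional version [4] replaces an urban network by a continuum, in which the infrastructure enters through a direction field and a space-dependent fundamental diagram (FD). In suitable coordinates this model splits into independent 1D equations [5].

Tumash, Canudas-de-Wit and Delle Monache [1] used this splitting to design a constant boundary control for congested areas. Their Theorem 1 states that the density converges in $L_2$ to an equilibrium of nearly maximal throughput. The proof, which is the only one we know of, linearises the flux, treats the exit supply as a Dirichlet value, and estimates an exponentially weighted quadratic functional. As written, it concerns smooth solutions of the linearised equation. The same authors have also studied trajectory tracking, on a road with a triangular FD through the Hamilton–Jacobi formulation [6], and on 2D networks [7].

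For entropy solutions, the closest argument is due to Donadello and Perrollaz [8], who consider fluxes that do not depend on space. They first prove a maximum principle. They then obtain finite-time convergence from a family of exponentially weighted $L_1$ functionals, Gronwall's lemma and a limit in the weight. Exponential weights are also used in [9] for boundary feedback, and a comparison principle is used in [10] for the regulation of a congested road.

Our contribution is a proof of the theorem of [1] for the nonlinear equation that consists of two vehicle counts:

1. The number of vehicles missing with respect to the desired state cannot grow, so it stays zero.
2. No excess vehicles remain behind the wave that leaves the exit with the wave speed of the desired state.

Each count uses one explicit test function. No linearisation, decay estimate, Gronwall argument or representation formula is needed, and the passage from single paths to the 2D norm is immediate. The precise assumptions are given in Section II-B and Problem 1.

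The two-stage plan is the same as in [8], and its ingredients are classical. Comparison with a steady state is a case of Kruzhkov's inequality [11], and it underlies the adapted entropies of [12], [13]. The second count is a domain-of-dependence argument [11], familiar in traffic theory as a moving-observer bound [14]. We prove everything that we use from the definition of a solution.

## II. MOTIVATION

### A. 2D-LWR model

On a compact urban domain $\mathcal D$, the density $\rho$ obeys

$$
\partial_t\rho+\nabla\cdot\big(\Phi\,\vec d_\theta\big)=0,\qquad 
\Phi=v_{max}\,\rho\Big(1-\frac{\rho}{\rho_{max}}\Big). \tag{1}
$$

The direction $\vec d_\theta=(\cos\theta,\sin\theta)$, the speed limit $v_{max}$ and the jam density $\rho_{max}$ depend on position. The Greenshields flux $\Phi$ is concave in $\rho$ and attains the capacity $\phi_{max}=v_{max}\rho_{max}/4$ at $\rho_c=\rho_{max}/2$. Demand and supply are

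$$
D(\rho)=\Phi(\min\{\rho,\rho_c\}),\qquad S(\rho)=\Phi(\max\{\rho,\rho_c\}).
$$

Thus $S$ is non-increasing, and $D=\phi_{max}$ in the congested regime $\rho\ge\rho_c$.

### B. 2D problem as a set of 1D problems

Let $\eta$ label the integral curves of $\vec d_\theta$, called paths, and let $\xi\in[a,b]=[\xi_{min}(\eta),\xi_{max}(\eta)]$ be the position along a path. We omit $\eta$ whenever the path is fixed. The system studied in [1] is

$$
\left\{
\begin{aligned}
&\partial_t\rho+\partial_\xi\big(\Phi(\xi,\rho)\big)=0,\\
&\Phi(a,\rho(a,t))=\min\{D_{in},\,S(\rho(a,t))\},\\
&\Phi(b,\rho(b,t))=\min\{D(\rho(b,t)),\,S_{out}\},\\
&\rho(\xi,0)=\rho_0(\xi).
\end{aligned}\right. \tag{2}
$$

We assume that $v_{max}$ and $\rho_{max}$ lie between two positive constants on $\mathcal D$ and are Lipschitz in $\xi$. Jumps are treated in the remark after Theorem 1.

Solutions are understood in the usual entropy sense [11], [15]. On each path, a *solution* is a function $\rho\in C([0,\infty);L_1(a,b))$ with $0\le\rho\le\rho_{max}$ that has the following properties. It satisfies the conservation law in distributions and takes the initial value $\rho_0$. It has strong (locally $L_1$ in time) traces at $a$ and $b$, which satisfy the boundary conditions for a.e. $t$. Finally,

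$$
\iint\Big(|\rho-k|\,\varphi_t+Q\,\varphi_\xi-\operatorname{sgn}(\rho-k)\,\Phi_\xi(\xi,k)\,\varphi\Big)\,d\xi\,dt\ \ge 0 \tag{3}
$$

for all $k\in\mathbb R$ and all Lipschitz $\varphi\ge0$ with compact support in $(a,b)\times(0,\infty)$, where

$$
Q=\operatorname{sgn}(\rho-k)\big(\Phi(\xi,\rho)-\Phi(\xi,k)\big).
$$

As in [1], the trajectory is taken as given. Our result holds for every solution and does not use uniqueness.

## III. CONTROL DESIGN

We first record the vehicle balance relative to a steady state. We then recall the desired state of [1] and prove the theorem.

### A. Case of straight lines

For $\theta\equiv0$ we have $(\xi,\eta)=(x,y)$, and (1) is already in the form (2).

#### 1) Steady-state

A steady state carries a constant flow along its path. The following lemma is the integrated form of the conservation law and of Kruzhkov's inequality [11]. It does not use the boundary conditions. We write $r^+=\max\{r,0\}$.

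**Lemma 1.** *Let $\rho$ be a solution, and let $\rho^*(\xi)$ be Lipschitz with $\Phi(\xi,\rho^*(\xi))\equiv\phi^*$ constant. Let $(e,q)$ be either of the pairs*

$$
\begin{aligned}
\text{(excess)}\quad & e=\rho-\rho^*, && q=\Phi(\xi,\rho)-\phi^*,\\
\text{(deficit)}\quad & e=(\rho^*-\rho)^+, && q=\big(\phi^*-\Phi(\xi,\rho)\big)\mathbf 1_{\{\rho<\rho^*\}}.
\end{aligned}
$$

*Then, for every $t_1>0$ and every Lipschitz $\psi(\xi,t)\ge0$,*

$$
\Big[\int_a^b e\psi\,d\xi\Big]_{t=0}^{t=t_1}\le\int_0^{t_1}\!\!\int_a^b\big(e\psi_t+q\psi_\xi\big)\,d\xi\,dt+\int_0^{t_1}\big(q\psi|_{\xi=a}-q\psi|_{\xi=b}\big)\,dt. \tag{4}
$$

*Proof.* It suffices to show that $e_t+q_\xi\le0$ in distributions. Indeed, (4) then follows by testing with $\psi$ times piecewise linear cut-offs at the sides of $[a,b]\times[0,t_1]$. The limits exist because $e$ and $q$ are Lipschitz functions of $(\xi,\rho)$.

For the excess, $e_t+q_\xi=0$ is the conservation law. For the deficit, let $\omega_n\ge0$ be a mollifier supported in $[-1/n,1/n]$. Use the test function $\varphi\,\omega_n(k-\rho^*(\xi))$ in (3) and integrate over $k$. In the term containing $\omega_n'$, integrate by parts in $k$, using $Q_k=-\operatorname{sgn}(\rho-k)\Phi_\rho(\xi,k)$. This gives

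$$
\iiint\Big(|\rho-k|\varphi_t+Q\varphi_\xi-\operatorname{sgn}(\rho-k)\big[\Phi_\xi(\xi,k)+\Phi_\rho(\xi,k)\rho^*_\xi\big]\varphi\Big)\,\omega_n\,dk\,d\xi\,dt\ge0 .
$$

The square bracket is a polynomial in $k$ with bounded coefficients. At $k=\rho^*(\xi)$ it equals $\frac{d}{d\xi}\Phi(\xi,\rho^*(\xi))=0$ for a.e. $\xi$, so it is $O(1/n)$ where $\omega_n\neq0$. Letting $n\to\infty$ yields

$$
\partial_t|\rho-\rho^*|+\partial_\xi\Big(\operatorname{sgn}(\rho-\rho^*)\big(\Phi(\xi,\rho)-\phi^*\big)\Big)\le0 .
$$

Subtract the conservation law and divide by two. ∎

#### 2) Optimal equilibrium manifolds

No steady flow can exceed the smallest capacity on its path. Following [1], we fix $0<\epsilon\le\inf_{\mathcal D}\phi_{max}$ and aim at a flow $\epsilon$ below this bound.

**Definition.** The desired flow and the desired $\epsilon$-optimal density are

$$
\phi_d=\min_{\xi\in[a,b]}\phi_{max}(\xi)-\epsilon,\qquad
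\rho_d=\frac{\rho_{max}}2+\sqrt{\frac{\rho_{max}^2}{4}-\frac{\rho_{max}}{v_{max}}\phi_d}\ . \tag{5}
$$

The radicand is at least $\epsilon\rho_{max}/v_{max}$. Hence $\rho_d$ is Lipschitz in $\xi$, $\rho_d>\rho_c$, and $S(\rho_d)=\Phi(\xi,\rho_d)=\phi_d$.

Waves in this state travel upstream with speed

$$
c(\xi):=-\Phi_\rho(\xi,\rho_d)=2\sqrt{\frac{v_{max}}{\rho_{max}}(\phi_{max}-\phi_d)}\ \ge\ 2\sqrt{\epsilon m},\qquad m:=\inf_{\mathcal D}\frac{v_{max}}{\rho_{max}}>0 .
$$

A concave function lies below its tangent, so

$$
\Phi(\xi,\rho)-\phi_d\le-c(\xi)\,(\rho-\rho_d). \tag{6}
$$

The time such a wave needs to travel from the exit to $\xi$ is

$$
\tau(\xi)=\int_\xi^b\frac{ds}{c(s)} .
$$

If $L$ bounds the lengths $b-a$ of all paths, then

$$
T:=\sup_\eta\ \tau\big(\xi_{min}(\eta),\eta\big)\le\frac{L}{2\sqrt{\epsilon m}}<\infty. \tag{7}
$$

#### 3) Control design for straight lines

Let $\tilde\rho=\rho-\rho_d$, and let $\|\tilde\rho(t)\|_2$ be its $L_2$ norm in $(\xi,\eta)$.

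**Problem 1.** Suppose that $\rho_d\le\rho_0\le\rho_{max}$ and that the constant entry demand satisfies $D_{in}(\eta)\ge\phi_d(\eta)$ on every path. Find a control $u(\eta)=S_{out}(\eta)$ for which the solutions of (2) satisfy $\|\tilde\rho(t)\|_2\to0$ as $t\to\infty$.

These hypotheses include those of [1], where $\rho_0>\rho_d$ and the demand exceeds the bottleneck capacity.

**Theorem 1.** *Under the assumptions of Section II-B, Problem 1 is solved by*

$$
u(\eta)=\phi_d(\eta)=\min_{\xi}\phi_{max}(\xi,\eta)-\epsilon. \tag{8}
$$

*Moreover, every solution satisfies $\|\tilde\rho(t)\|_2=0$ for all $t\ge T$.*

*Proof.* Fix a path and take $\rho^*=\rho_d$, $\phi^*=\phi_d$ in Lemma 1.

*Step 1: no deficit appears.* Consider the deficit pair. At the entry, if $\rho<\rho_d$, then $S(\rho)\ge S(\rho_d)=\phi_d$. Since also $D_{in}\ge\phi_d$, the inflow is at least $\phi_d$. Hence $q(a,t)\le0$. At the exit, the outflow is at most $u=\phi_d$, so $q(b,t)\ge0$. With $\psi\equiv1$, inequality (4) gives

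$$
\int_a^b\big(\rho_d-\rho(\xi,t_1)\big)^+d\xi\le\int_a^b(\rho_d-\rho_0)^+d\xi=0 .
$$

Thus $\tilde\rho\ge0$ at all times, and the traces inherit this bound.

*Step 2: the excess is swept out.* Consider the excess pair $e=\tilde\rho$, $q=\Phi(\xi,\rho)-\phi_d$. By Step 1 the exit is congested, so its demand is $\phi_{max}(b)>u$ and $q(b,t)=0$. By Step 1 and (6), $q(a,t)\le0$. Take

$$
\psi(\xi,t)=\big(t-\tau(\xi)\big)^+ .
$$

This function vanishes at $t=0$, and (6) gives

$$
e\psi_t+q\psi_\xi=\Big(\tilde\rho+\frac qc\Big)\mathbf 1_{\{t>\tau(\xi)\}}\le0\quad\text{a.e.}
$$

Every term on the right of (4) is therefore non-positive, and

$$
\int_a^b\tilde\rho(\xi,t_1)\,\big(t_1-\tau(\xi)\big)^+d\xi\le0 .
$$

Since $\tilde\rho\ge0$, we get $\tilde\rho(\xi,t_1)=0$ for a.e. $\xi$ with $\tau(\xi)<t_1$. For $t_1\ge T$ this covers $(a,b]$ on every path, so $\|\tilde\rho(t_1)\|_2=0$. ∎

*Remark (lane drops).* The theorem also holds if the parameters are piecewise Lipschitz in $\xi$, with finitely many jumps on each path. The minimum in (5) then includes one-sided limits. On each piece, $\rho$ is an entropy solution with strong traces. At a jump $z$, both one-sided flows equal the usual junction flow [16]

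$$
F=\min\{D(\rho(z-,t)),\,S(\rho(z+,t))\}.
$$

Summing (4) over the pieces adds the time integrals of $\psi\,(q(z+)-q(z-))$ to its right side. For the excess, these terms vanish. For the deficit, they vanish unless exactly one of the two traces is below $\rho_d$.

- If it is the downstream trace, the demand and the supply in $F$ are both at least $\phi_d$. Hence $q(z+)-q(z-)=\phi_d-F\le0$.
- If it is the upstream trace, then $F\le S(\rho(z+,t))\le\phi_d$. Hence $q(z+)-q(z-)=F-\phi_d\le0$.

So (4) remains valid for $\rho^*=\rho_d$, and the proof of Theorem 1 is unchanged.

### B. Coordinate transformation

For curved paths, suppose as in [1], [5] that coordinates $(\xi,\eta)$ are given with

$$
\nabla\xi=\alpha\,(\cos\theta,\sin\theta),\qquad\nabla\eta=\beta\,(-\sin\theta,\cos\theta).
$$

We take them to be $C^2$, with $\alpha$ and $\beta$ between two positive constants. The field $\beta\vec d_\theta=(\eta_y,-\eta_x)$ is divergence-free, and $\vec d_\theta\cdot\nabla=\alpha\,\partial_\xi$. Therefore

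$$
\nabla\cdot(\Phi\,\vec d_\theta)=\alpha\beta\,\partial_\xi(\Phi/\beta).
$$

The rescaled density $\bar\rho=\rho/(\alpha\beta)$ thus obeys (2) with the Greenshields parameters $\bar v_{max}=\alpha v_{max}$ and $\bar\rho_{max}=\rho_{max}/(\alpha\beta)$, and with all flows divided by $\beta$. This is the model used in [1] for curved paths. Theorem 1 applies to it when its hypotheses, and formulas (5) and (8), are read in the rescaled variables. The physical error is $\alpha\beta$ times the rescaled error, so it vanishes at the same time.

## IV. NUMERICAL EXAMPLE

### A. Urban network

We choose an example that can be solved exactly. It is a square of side $L$ with straight paths and constant $v_{max}$ and $\rho_{max}$. Initially it is jammed, $\rho_0=\rho_{max}$. We take $D_{in}=\phi_{max}$ and $0<\epsilon<\phi_{max}$, so that

$$
c=v_{max}\sqrt{\epsilon/\phi_{max}},\qquad T=L/c .
$$

### B. Result

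Under the control (8), a rarefaction wave enters from the exit:

$$
\rho(\xi,t)=
\begin{cases}
\rho_{max}, & b-\xi\ge v_{max}t,\\[2pt]
\dfrac{\rho_{max}}2\Big(1+\dfrac{b-\xi}{v_{max}t}\Big), & ct\le b-\xi\le v_{max}t,\\[6pt]
\rho_d, & b-\xi\le ct .
\end{cases}
$$

This function is locally Lipschitz for $t>0$ and satisfies the equation almost everywhere, so (3) holds. Its outflow is $\phi_d$ and its inflow is $S(\rho(a,t))\le D_{in}$, as (2) requires.

For $t<T$ we have $\rho>\rho_d$ on $(a,b-ct)$. The time in Theorem 1 is therefore exact in this example, and so is the bound (7). For $L=1$ km and $v_{max}=30$ km/h, the formulas give:

| Throughput given up, $\epsilon/\phi_{max}$ | Wave speed $c$ | Settling time $T$ |
|---|---|---|
| 4% | 6 km/h | 10 min |
| 1% | 3 km/h | 20 min |
| 0.01% | 0.3 km/h | 200 min |

## V. CONCLUSIONS

We proved the control theorem of [1] for entropy solutions of the nonlinear model by testing a vehicle balance twice. The test function $1$ shows that the density stays at or above the desired state. The test function $(t-\tau)^+$ shows that the excess disappears. For the network parameters of Section II-B and the data of Problem 1, the equilibrium is reached in a time at most of order $\epsilon^{-1/2}$, and this order is attained on a homogeneous network.
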